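# Relink: Exact and Optimal Backdoor Removal in Federated Learning with Unlabeled Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust federated learning (FL) can keep a global model accurate, but an accurate model can still carry a backdoor. We determine, for every class of binary classifiers, how much of an attacker's influence a server can remove with unlabeled public data. Suppose that training returns a model with error at most $\varepsilon$ and that the server accepts error $\alpha$. For small $\varepsilon$, the least possible influence on the prediction at the worst trigger is $\Theta(s\varepsilon/\alpha)$, with universal constants. Here $s$ is a new parameter of the class, its skeleton dimension. It is at most the VC dimension, and it vanishes exactly when the class is online learnable. In that case our defense, Relink, is exact: from $O(\log(1/\delta)/\varepsilon)$ unlabeled points it returns, with probability $1-\delta$, the very classifier it would have returned without an attack. We also prove matching bounds over all FL protocols facing stragglers and adversaries.

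## 1 Introduction

In federated learning, a server builds a model from devices that it does not control. Stragglers decide which data arrive in time, and adversaries decide what some of the data say. Most robustness guarantees bound the resulting loss of accuracy. A backdoor attack [2] needs almost no such loss, since it changes predictions only on rare inputs called triggers. The change can even be computationally undetectable [3].

Sageflow [1] shows this difficulty clearly. Its server holds a small public dataset and uses it in two ways. It discards models with high prediction entropy, which requires no labels, and it downweights models with high loss. This stops several attacks, including scaled backdoors. An unscaled backdoor barely affects accuracy, and Sageflow only slows it down [1, Supplementary Section B.2].

This raises two questions. Could a better use of the public data remove such a backdoor completely? When it cannot, how much influence must the attacker be left with?

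**Main contributions.** We answer both questions for realizable binary classification. Our defense, Relink, relabels the public points with the suspect model, links hypotheses that nearly agree on those points, and forces linked hypotheses to yield nearly the same predictions.

- We show that **exact backdoor removal is possible if and only if the class has finite Littlestone dimension**, that is, if and only if it is online learnable [17]. The guarantee covers all inputs at once, including inputs outside the data distribution.
- We find the **optimal influence for every class** at small $\varepsilon$, up to universal constants. It is governed by the skeleton dimension, which can be arbitrarily smaller than the VC dimension.
- We derive **matching bounds over all FL protocols**. The upper bound tolerates an attacker who knows the public data. The lower bound needs only stragglers and survives a small labeled public set.

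The results are information-theoretic, and Relink is not efficient for general classes.

**Related works.** The closest work is by Goldwasser, Shafer, Vafa and Vaikuntanathan [4]. We take from them the requirement that a defense's output should not depend on which accurate model it receives. They give efficient defenses for Fourier-heavy, linear and polynomial targets under particular input distributions. We characterize what is possible for all classes under arbitrary distributions. Distillation from several teachers has also been proposed as a defense [8].

Our measure of influence is a form of prediction stability [5, 6]. Without unlabeled data, the nearly tight bounds of Dagan and Feldman [6] say that one example out of $1/\varepsilon$ has influence about $d\varepsilon/\alpha$ for small $\varepsilon$, where $d$ is the VC dimension. We show that unlabeled data replace $d$ by the skeleton dimension. The optimal rates for targeted poisoning in [7] also involve $d$, and they concern a target drawn from the data distribution.

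Finite Littlestone dimension characterizes private learning [9, 10]. With public unlabeled data, however, every VC class is privately learnable [11, 12], so our characterization is a different one. Without such data, even finite classes may admit no learner that returns one fixed hypothesis with probability close to one [13].

Our proofs use one-inclusion graphs and shifting [15, 16]. The qualitative part of Lemma 2 can also be derived from the good sets of Malliaris and Shelah [14].

## 2 Proposed Relink for Federated Learning

Let $\mathcal H$ be a nonempty class of functions from $\mathcal X$ to $\{0,1\}$. We take $\mathcal X$ countable to avoid questions of measurability. Inputs follow an unknown distribution $D$ and are labeled by an unknown $h\in\mathcal H$. A classifier $g:\mathcal X\to[0,1]$ gives the probability of predicting 1. We write
$$\operatorname{dist}_D(g,g')=\mathbb E_{x\sim D}|g(x)-g'(x)|,$$
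so the error of $g$ is $\operatorname{dist}_D(g,h)$.

### 2.1 Influence of Stragglers and Adversaries

We first treat training as a black box. It returns a model $f:\mathcal X\to\{0,1\}$ with error at most $\varepsilon$, and the attacker chooses which one. The model need not belong to $\mathcal H$. This covers any delays, data partition and poisoning under which training remains accurate.

A *defense* receives $f$ and finitely many independent unlabeled points from $D$. It may be randomized, and it outputs a classifier $g_f$.

**Definition 1** *A defense is $\alpha$-accurate if $\mathbb E\operatorname{dist}_D(g_h,h)\le\alpha$ for all $D$ and all $h\in\mathcal H$. Its influence is the supremum of*
$$|\mathbb E g_f(x)-\mathbb E g_h(x)| \tag{1}$$
*over all $D$, $h\in\mathcal H$, $x\in\mathcal X$ and $f$ with $\operatorname{dist}_D(f,h)\le\varepsilon$. Let $I(\varepsilon,\alpha)$ be the infimum of the influence over $\alpha$-accurate defenses.*

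Thus influence is the largest gain in attack success rate at any trigger. A defense with influence $\rho$ has expected error at most $\alpha+\rho$ under attack.

The public points are essential. Suppose two hypotheses agree at one input and disagree at another. A defense without data must follow each of them at the second input, although $D$ may be concentrated on the first. Its influence is then at least $1-2\alpha$.

### 2.2 Linking and Smoothing

Let $D$ have finite support. Two hypotheses are *linked* if their distance is at most $\varepsilon$. An *$\varepsilon$-chain* is a finite sequence in $\mathcal H$ whose consecutive members are linked.

An *$(\varepsilon,\rho,\alpha)$-smoothing* for $D$ assigns to each $h\in\mathcal H$ a function $G_h:\operatorname{supp}D\to[0,1]$ such that
$$\operatorname{dist}_D(G_h,h)\le\alpha,\qquad \|G_h-G_{h'}\|_\infty\le\rho\quad\text{for all linked }h,h'. \tag{2}$$
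For example, choosing one representative of each connected component of links gives $\rho=0$. In general, the best smoothing solves a linear program over the label patterns of $\mathcal H$ on the support.

### 2.3 Relink

Fix in advance a $(5\varepsilon,\rho,\alpha)$-smoothing $G^{D'}$ for every finitely supported distribution $D'$. Section 3 determines which parameters are possible.

---
**Algorithm 1** Proposed Relink Algorithm

**Input:** Model $f$, unlabeled public points $x_1,\dots,x_M$. **Output:** Classifier $g_f$.

**Process at the Server**

1. Label the public points with $f$.
2. Choose $\hat h\in\mathcal H$ with the fewest disagreements with these labels, breaking ties by a fixed rule.

**Prediction at an Input $x$**

3. Let $D_x$ be the empirical distribution of $x_1,\dots,x_M,x$.
4. Return $g_f(x)=G^{D_x}_{\hat h}(x)$.

---

Relink evaluates the suspect model only on the public points.

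## 3 Influence Analysis

The Littlestone dimension $L$ of $\mathcal H$ is the largest depth of a complete binary tree, with inputs at the nodes and labels 0 and 1 on the two outgoing edges, in which every branch is consistent with some hypothesis. We need two further parameters.

**Definition 2** *The chain number $K$ is the supremum of $\operatorname{dist}_D(h,h')/\varepsilon$ over all $\varepsilon>0$, all finitely supported $D$, and all $h,h'$ joined by an $\varepsilon$-chain.*

A *staircase* on a set $B$ of $k$ inputs consists of $k+1$ hypotheses whose positive sets within $B$ are $\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_k=B$.

**Definition 3** *An $(s,k)$-skeleton consists of disjoint blocks $B_1,\dots,B_s$ of $k$ inputs each, with the following property. For every $j$ and every assignment of one label to each other block, there is a staircase on $B_j$ whose members take the assigned labels throughout the other blocks. The skeleton dimension is the supremum of those $s$ for which $(s,k)$-skeletons exist for every $k$.*

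VC dimension asks for the vertices of a cube. Skeleton dimension also asks that each edge can be traversed in arbitrarily small steps. From now on $s$ denotes the skeleton dimension and $d$ the VC dimension. Taking one point from each block shows that $s\le d$.

The following is our main result. Its proof is in Section A of the Supplementary Material.

**Theorem 1** *Let $0<\alpha\le1/5$ and $0<\delta\le1/2$. Let Relink use $M\ge3\ln(1/\delta)/\varepsilon$ public points, and let $f$ be any model with error at most $\varepsilon$.*

*(a) We have $s=0$ if and only if $L<\infty$. In that case $K\le2^{24L}$. If $5K\varepsilon\le\alpha$, then Relink is $\alpha$-accurate and*
$$\Pr\big[g_f(x)=g_h(x)\text{ for all }x\in\mathcal X\big]\ge1-\delta, \tag{3}$$
*so $I(\varepsilon,\alpha)=0$. Conversely, if all hypotheses agree on some input and $K\varepsilon>2\alpha$, then $I(\varepsilon,\alpha)>0$.*

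*(b) If $1\le s<\infty$, there is $\varepsilon_0=\varepsilon_0(\mathcal H,\alpha)>0$ such that, for all $\varepsilon\le\varepsilon_0$,*
$$\frac{s\varepsilon}{20\alpha}\le I(\varepsilon,\alpha)\le\frac{600\,s\varepsilon}{\alpha}. \tag{4}$$
*Relink is $\alpha$-accurate and satisfies $\|g_f-g_h\|_\infty\le600s\varepsilon/\alpha$ with probability at least $1-\delta$. The lower bound holds for all $\varepsilon\le\alpha/s$.*

*(c) We have $s=\infty$ if and only if $d=\infty$. In that case $I(\varepsilon,\alpha)\ge1-2\alpha$ for every $\varepsilon>0$.*

In case (a), the attacker's chance of changing anything falls exponentially with $M$, and the required $M$ does not depend on the class. In case (b), no amount of unlabeled data reduces the influence below (4). Part (a) also gives reproducibility. Two parties that train accurate models on different private data and share the public points obtain identical classifiers with probability at least $1-2\delta$.

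We next allow the defender to design the training procedure as well.

**Assumption 1** *Each of $N$ devices holds $n$ independent examples from $D$, labeled by $h$. An attack inspects all data, including the public points, and chooses at most $rN$ devices. Each chosen device either misses every deadline or sends arbitrary messages.*

A protocol is $\alpha$-accurate if its expected error without an attack is at most $\alpha$ for all $D$ and $h$. Its influence is the largest change that an attack can cause in the expected prediction at one input.

**Theorem 2** *Suppose Assumption 1 holds, with $1\le d<\infty$, $0<r\le1/20$, and $\alpha,\delta$ as in Theorem 1.*

*(a) Let $\varepsilon=10r/n$ satisfy $5K\varepsilon\le\alpha$ if $s=0$, and $\varepsilon\le\varepsilon_0$ if $s\ge1$. Suppose, for a sufficiently large universal $C$, that*
$$rN\ge C\big(d\ln(nN)+\ln(1/\delta)\big),\qquad \varepsilon M\ge C\big(d\ln M+\ln(1/\delta)\big).$$
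*There is a deterministic protocol whose output $g$, with probability at least $1-2\delta$, satisfies*
$$\|g-g_h\|_\infty\le\frac{6000\,sr}{n\alpha}\quad\text{under all attacks simultaneously}. \tag{5}$$
*Here $g_h$ depends only on $h$ and the public points, and has expected error at most $\alpha$.*

*(b) Let $s\ge1$ and $sr\le2n\alpha$. Every $\alpha$-accurate protocol has influence at least*
$$\frac{sr}{160\,n\alpha}-e^{-rN/6}. \tag{6}$$
*This holds even if the server knows $D$, holds up to $s/(40\alpha)$ trusted random labeled examples, and faces only stragglers.*

The proof is in Section B. For small $r/n$ and large $N$ and $M$, the optimal influence is therefore $\Theta(sr/(n\alpha))$. When $s=0$, with high probability no attack changes any prediction. When $s\ge1$, no entropy filter or loss weighting based on a small public set avoids (6) on all distributions.

## 4 Examples

**Algebraic classes.** Let $\mathcal H$ be a $d$-dimensional vector space over $\mathbb F_2$, such as parities or polynomials of bounded degree. The difference of the endpoints of a chain is a sum of at most $d$ of its steps, so $K\le d$. Exact removal costs error at most $5d\varepsilon$ under every distribution.

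**Confident linear models.** Let $\mathcal X$ lie in the unit ball of a Hilbert space, and let $\mathcal H$ consist of unit-norm linear classifiers with margin $\gamma$ on all of $\mathcal X$. The perceptron bound gives $L\le1/\gamma^2$. Exact removal costs error $2^{O(1/\gamma^2)}\varepsilon$, regardless of dimension.

**Finite thresholds.** The hypotheses $\mathbf 1\{x\le i\}$ on $\{1,\dots,2^L\}$, for $0\le i<2^L$, have Littlestone dimension $L$ and chain number $2^L-1$. They agree on the last input. Hence the exponential dependence on $L$ in Theorem 1(a) is necessary.

**Halfspaces.** Homogeneous halfspaces on $\mathbb Q^{2b}$ realize independent thresholds in $b$ orthogonal planes, so $b\le s\le d=2b$. Here the order in (4) holds for all $\varepsilon\le\alpha/s$. Indeed, labeling $\lceil d/\alpha\rceil$ random points with $f$ and running the predictor of [15] is $\alpha$-accurate and has influence at most $\lceil d/\alpha\rceil\varepsilon$.

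**Models with memorized exceptions.** Allow thresholds on $\mathbb Q$ to change their label at up to $t$ points. Then $d\ge t$. On two blocks of more than $2t$ points, the constant patterns $(0,1)$ and $(1,0)$ cannot both occur, because thresholds are nested. Thus $s=1$, and for small $\varepsilon$ the capacity to memorize does not affect the optimal rate.

## 5 Conclusion

Unlabeled public data remove backdoors exactly for the online learnable classes. For every other VC class, the influence that remains is proportional to the skeleton dimension.

Our proof gives an extremely small $\varepsilon_0$, and a useful bound on it remains open. So does efficient computation: given the label patterns, Relink takes time $M^{O(d)}$ per prediction. In case (b) we bound the change in every prediction, and we do not know whether the same rate holds in total variation for the whole output model.

## References

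[1] J. Park, D.-J. Han, M. Choi, J. Moon. Sageflow: Robust federated learning against both stragglers and adversaries. NeurIPS, 2021.

[2] E. Bagdasaryan, A. Veit, Y. Hua, D. Estrin, V. Shmatikov. How to backdoor federated learning. AISTATS, 2020.

[3] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[4] S. Goldwasser, J. Shafer, N. Vafa, V. Vaikuntanathan. Oblivious defense in ML models: Backdoor removal without detection. STOC, 2025.

[5] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT, 2018.

[6] Y. Dagan, V. Feldman. PAC learning with stable and private predictions. COLT, 2020.

[7] S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, S. Moran. On optimal learning under targeted data poisoning. NeurIPS, 2022.

[8] A. Narang, A. Tajdini, C. Zhang, J. Morgenstern. Defense via consensus: Mitigating subliminal learning through multi-teacher distillation. arXiv:2607.23394, 2026.

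[9] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[10] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS, 2020.

[11] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. RANDOM, 2013.

[12] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS, 2019.

[13] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS, 2023.

[14] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. Trans. Amer. Math. Soc., 2014.

[15] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.

[16] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A, 1995.

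[17] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[18] S. Bhaskar. Thicket density. J. Symbolic Logic, 2021.

[19] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. ESAIM: Probability and Statistics, 2005.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Additional Notations and Cited Results

Given finitely many subsets of a set, their *cells* are the classes of points that belong to exactly the same subsets. A family of $t$ subsets has at most $2^t$ cells. We identify a hypothesis with its positive set when convenient. We use three known results.

**Fact 1** (Shelah and Hodges; see [9]). For every $k$ there is $L(k)$ such that every class of Littlestone dimension at least $L(k)$ has a staircase on some $k$ inputs. Conversely, staircases on arbitrarily large sets force infinite Littlestone dimension.

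**Fact 2** ([16]). For every $D$ and $0<\eta\le1$, a class of VC dimension $d$ has a subset of size at most $e(d+1)(2e/\eta)^d$ that comes within distance $\eta$ of every hypothesis.

**Fact 3** (Vapnik and Chervonenkis; see [19]). Let a family of events have growth function $\Pi$, and let $\delta\le1/2$. With probability at least $1-\delta$ over $t$ independent draws, the probability $p$ and frequency $\hat p$ of every event satisfy $p\le2\hat p+\Delta$ and $\hat p\le3p/2+\Delta$. Here $\Delta=C_0(\ln\Pi(2t)+\ln(1/\delta))/t$ and $C_0$ is universal.

### A.2 Key Lemmas and Proofs

The first lemma reduces defenses to smoothings.

**Lemma 1** *(i) Suppose Relink uses $(5\varepsilon,\rho,\alpha)$-smoothings and $M\ge1/\varepsilon$. Then it is $(\alpha+\rho)$-accurate. Whenever $f$ errs on at most $2\varepsilon M$ public points, $\|g_f-g_h\|_\infty\le\rho$.*

*(ii) An $\alpha$-accurate defense with influence $\rho$ yields an $(\varepsilon,\rho,\alpha)$-smoothing for every finitely supported $D$.*

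*Proof of Lemma 1.* (i) Let $\hat h_f$ and $\hat h_h$ be the hypotheses chosen in Step 2 on inputs $f$ and $h$. The second agrees with $h$ on all public points. The first disagrees with $f$ on at most $2\varepsilon M$ of them, and hence with $\hat h_h$ on at most $4\varepsilon M$. For every $x$,
$$\operatorname{dist}_{D_x}(\hat h_f,\hat h_h)\le\frac{4\varepsilon M+1}{M+1}\le5\varepsilon.$$
Thus $|g_f(x)-g_h(x)|\le\rho$.

In the same way, $|g_h(x)-G^{D_x}_h(x)|\le\rho$ always holds. Now draw $x\sim D$. By exchangeability, the conditional law of $x$ given $D_x$ is $D_x$. Therefore $\mathbb E|G^{D_x}_h(x)-h(x)|\le\alpha$, which proves accuracy.

(ii) The public points are unlabeled, so the law of $g_f$ depends only on $f$ and $D$. Put $G_h=\mathbb Eg_h$. Accuracy gives the first condition in (2). If $h'$ is linked to $h$, taking $f=h'$ in (1) gives the second. ∎

**Lemma 2** *Every class of Littlestone dimension $L<\infty$ has $K\le2^{24L}$.*

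*Proof of Lemma 2.* If $L=0$, the class has one member. Assume $L\ge1$, and take an $\varepsilon$-chain whose endpoints are at distance $R\ge\varepsilon$. Put $R_i=R/8^i$ and $t=\lfloor\log_8(R/\varepsilon)\rfloor$.

We build a complete binary tree of subchains, of depth $t$. The root is the whole chain, and each subchain at depth $i$ will have endpoints at distance at least $R_i$. To form its two children, walk inward from each endpoint until the distance from that endpoint first reaches $R_{i+1}$. Every member of a child lies within $R_{i+1}+\varepsilon\le R_i/4$ of the endpoint where that child starts.

At each internal node, independently draw an input from $D$ conditioned on disagreement of the two endpoints. Label the edge to each child with the value of its starting endpoint at this input. The two labels differ.

Fix one hypothesis in each leaf subchain. It belongs to all ancestor subchains, so at each ancestor it contradicts the edge label with probability at most $1/4$. These events are independent. The expected number of branches consistent with some hypothesis is therefore at least $2^t(3/4)^t$.

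On the other hand, any tree of depth $t$ has at most $\sum_{i\le L}\binom ti$ consistent branches [18]. This follows by induction, since one of the two restrictions at the root has smaller Littlestone dimension. Hence
$$(3/2)^t\le\sum_{i\le L}\binom ti\le4^L\sum_{i=0}^t\binom ti4^{-i}=4^L(5/4)^t.$$
This gives $t<8L$, and so $R/\varepsilon<8^{t+1}\le8^{8L}$. ∎

The next lemma extracts staircases from chains that may backtrack.

**Lemma 3** *For all $k,q\ge1$ there is an integer $w(k,q)$ with the following property. Take $q$ sequences of subsets of a set of size $w(k,q)$. Suppose each goes from the empty set to the whole set and changes at most one element per step. Then there is a set of $k$ elements on which every one of the sequences contains a staircase.*

*Proof of Lemma 3.* Under the uniform distribution on $w$ elements, each sequence is a $(1/w)$-chain with endpoints at distance 1. By Lemma 2, its members form a class of Littlestone dimension at least $(\log_2w)/24$. Fact 1 now settles $q=1$.

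For larger $q$, set $w(k,q)=w(w(k,q-1),1)$. Find a staircase for the first sequence on $w(k,q-1)$ elements, and apply induction to the other sequences restricted to those elements. Both the assumptions and the existence of a staircase are preserved by restriction. ∎

We also need a version of the one-inclusion density bound [15, 16] for subgraphs that need not be induced. A subgraph of the cube $\{0,1\}^m$ *covers* a set $J$ of coordinates if every edge of $\{0,1\}^J$ is the projection of one of its edges.

**Lemma 4** *A subgraph of the cube that covers no set of $s+1$ coordinates has an orientation with all outdegrees at most $s$.*

*Proof of Lemma 4.* The assumption passes to subgraphs. By Hall's theorem, applied with $s$ copies of each vertex, it suffices to prove $|E|\le s|V|$ for every graph $(V,E)$ satisfying it.

Represent the edges in direction $j$ by a set $E_j\subseteq\{0,1\}^{[m]\setminus\{j\}}$. The graph covers $J$ exactly when $E_j$ shatters $J\setminus\{j\}$ for every $j\in J$.

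The downward shift of a set in coordinate $i$ changes that coordinate of each member from 1 to 0, unless the resulting vector is already present. It preserves cardinality and inclusion. It also creates no new shattered set. Indeed, projections that omit $i$ are unchanged, and a member that keeps a 1 in coordinate $i$ had both versions in the original set.

Shift $V$ and all $E_j$ with $j\ne i$ in coordinate $i$, leaving $E_i$ unchanged. Since shifts preserve inclusion, every edge still has both endpoints in $V$. The numbers of vertices and edges are unchanged, and no new set is covered. Repeat until every $E_j$ is closed downward. This terminates because the total Hamming weight decreases.

If $|E|>s|V|$, some vertex is now the upper endpoint of edges in $s+1$ directions. Call this set of directions $J$. For each $j\in J$, the set $E_j$ contains a vector equal to 1 on $J\setminus\{j\}$, so it shatters $J\setminus\{j\}$ by downward closure. Then $J$ is covered, a contradiction. ∎

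We can now construct the smoothing. For each hypothesis we give up on a small set of inputs, chosen so that no short chain reverses a prediction retained at both of its ends.

**Lemma 5** *Let $1\le s<\infty$, $d<\infty$ and $0<\alpha\le1$. For all sufficiently small $\varepsilon$, depending only on $\mathcal H$ and $\alpha$, every finitely supported $D$ has an $(\varepsilon,60s\varepsilon/\alpha,\alpha)$-smoothing.*

*Proof of Lemma 5.* We work on the support of $D$. Put $\eta=\alpha/(30s)$, assume $\varepsilon\le\eta$, and let $k=\lfloor\eta/\varepsilon\rfloor$. Let $\nu$ be the bound in Fact 2, rounded up, and define
$$\tau=\frac{\eta}{3\cdot2^{\nu+\nu^2}},\qquad a=\frac{\eta}{2^{\nu+2\nu^2/\tau}},\qquad m=\Big\lfloor\frac1{6\eta}\Big\rfloor+1.$$
Choose $k_0$ such that no $(s+1,k_0)$-skeleton exists, and put $w=w(k_0,2^s)$. None of $\nu,\tau,a,m,w$ depends on $D$ or $\varepsilon$. We require
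$$w^2\,2^s\,\eta\varepsilon<a^2. \tag{7}$$

*Step 1: Select boundedly many chains.* Choose at most $\nu$ centers by Fact 2, and assign each $h$ a center $u(h)$ within distance $\eta$. A *route* is an $\varepsilon$-chain $P=(h_0,\dots,h_k)$, with repetitions allowed. Its *type* is $(u(h_0),u(h_k))$. Let $F(P)$ be the set where $h_0=0$ and $h_k=1$. Let $T(P)$ be the set where $u(h_0),h_0,\dots,h_k,u(h_k)$ do not all agree. Then
$$F(P)\subseteq T(P),\qquad D(T(P))\le k\varepsilon+2\eta\le3\eta.$$

For each type $(u,v)$, start with $W_{uv}=\emptyset$. While some route $P$ of this type has $D(F(P)\setminus W_{uv})\ge\tau$, select it and add $F(P)$ to $W_{uv}$. At most $\nu^2/\tau$ routes are selected in total. At the end, every route of type $(u,v)$ satisfies
$$D(F(P)\setminus W_{uv})<\tau. \tag{8}$$

*Step 2: Discard atypical inputs.* Call the cells of the centers and the sets $W_{uv}$ *coarse*. Call the cells of the centers and the sets $F(P),T(P)$ of the selected routes *fine*. For each $h$, discard:

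- the coarse cells of mass at most $3\tau$, which have total mass at most $\eta$;
- the coarse cells in which $h\ne u(h)$ on at least a third of the mass, which have total mass at most $3\eta$;
- the fine cells of mass less than $a$, which have total mass at most $\eta$.

Suppose a route $P$ of type $(u,v)$ leads from $h$ to $h'$. Suppose also that $x$ is retained for both, with $u(x)=0$ and $v(x)=1$. Then $F(P)$ contains more than a third of the mass of the coarse cell of $x$, and this exceeds $\tau$. By (8), that cell meets $W_{uv}$ and so lies inside it. Hence
$$x\in F(P')\text{ for some selected route }P'\text{ of type }(u,v). \tag{9}$$

*Step 3: Build a sparse graph.* For a tuple $z=(z_1,\dots,z_m)$, define a subgraph $\Gamma(z)$ of $\{0,1\}^m$ as follows. Join the patterns $u|_z$ and $v|_z$ whenever there are a selected route $P$ of type $(u,v)$ and an index $j$ such that:

- $z_j\in F(P)$, $u(z_j)=0$, $v(z_j)=1$, and the fine cell of $z_j$ has mass at least $a$;
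- $z_i\notin T(P)$ for all $i\ne j$.

The two patterns then differ only in coordinate $j$.

We claim that $\Gamma(z)$ covers no set $J$ of size $s+1$. Suppose it does. For $j\in J$, let $A_j$ be the fine cell of $z_j$. These cells have mass at least $a$. They are distinct, because a route for direction $j$ has $z_j\in T(P)$ and $z_i\notin T(P)$.

Fix $j\in J$. For each of the $2^s$ labelings of $J\setminus\{j\}$, the covering supplies a selected route. Its members take those labels throughout the cells $A_i$ with $i\ne j$, and it goes from all zeros to all ones on $A_j$.

Draw $w$ independent points from $D$ conditioned on $A_j$. By (7), the probability that some step of one of these routes changes two of them is at most
$$w^2\,2^s k(\varepsilon/a)^2<1.$$
Fix an outcome where this does not happen. The points are distinct, because each changes at some step. Lemma 3 gives a set $B_j\subseteq A_j$ of size $k_0$ on which all $2^s$ routes contain staircases. The blocks $B_j$ form an $(s+1,k_0)$-skeleton, a contradiction.

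By Lemma 4, we can therefore orient each $\Gamma(z)$ with outdegrees at most $s$.

*Step 4: Discard contested inputs.* Draw $z\sim D^m$ and an independent uniform index $j$. For a center $u$, let $p(u,x)$ be the probability, given $z_j=x$, that $u|_z$ has an outgoing edge in direction $j$. Then $\mathbb E_{x\sim D}\,p(u,x)\le s/m$. For each $h$, also discard the inputs with $p(u(h),x)\ge1/4$. Their mass is at most $4s/m\le24s\eta$.

Consider again $h,h',u,v,x$ as in (9). Given $z_j=x$, all other coordinates avoid $T(P')$ with probability at least $1-3\eta(m-1)\ge1/2$. In that event, $u|_z$ and $v|_z$ are joined in direction $j$, and the edge leaves one of them. Thus
$$p(u,x)+p(v,x)\ge1/2,$$
and $x$ is now discarded for $h$ or for $h'$.

*Step 5: Interpolate.* For $b\in\{0,1\}$, let $Z_b(x)$ be the set of hypotheses $h$ that still retain $x$ and have $u(h)(x)=b$. Step 4 shows that no route leads from $Z_0(x)$ to $Z_1(x)$. Let $\ell(h,x)$ be the least number of links from $h$ to $Z_0(x)$, which may be infinite, and define
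$$G_h(x)=\min\{1,\ell(h,x)/k\}.$$
The values at linked hypotheses differ by at most $1/k\le2\varepsilon/\eta=60s\varepsilon/\alpha$. Moreover, $G_h=u(h)$ on all inputs retained for $h$. Adding $\operatorname{dist}_D(h,u(h))$ and the discarded masses gives
$$\operatorname{dist}_D(G_h,h)\le\eta+5\eta+24s\eta\le\alpha.\qquad∎$$

**Lemma 6** *Let $1\le s<\infty$, $\alpha\le1/5$ and $s\varepsilon\le\alpha$. There is a finitely supported $D$ for which every $(\varepsilon,\rho,\alpha)$-smoothing has $\rho\ge s\varepsilon/(20\alpha)$.*

*Proof of Lemma 6.* Put $t=\max\{1,s-1\}\ge s/2$ and $k=\lceil4\alpha/(t\varepsilon)\rceil$. Then $4\alpha\le tk\varepsilon\le5\alpha\le1$.

There is a $(t,k)$-skeleton with one additional input on which all its hypotheses agree. If $s\ge2$, fix the last block of an $(s,k)$-skeleton to 0 and take an input from it. If $s=1$, take a staircase on $k+1$ inputs and omit its last hypothesis. Give each point of the $t$ blocks mass $\varepsilon$, and give the additional input the remaining mass.

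For each $b\in\{0,1\}^t$, fix a hypothesis of the skeleton with constant block labels $b$, and write $G_b$ for its smoothing. If $b$ and $b'$ differ only in coordinate $j$, their hypotheses are joined by $k$ links. For every $x\in B_j$, it follows that
$$|G_b(x)-b_j|+|G_{b'}(x)-b'_j|\ge1-k\rho.$$
Summing over the block points and averaging over $b$ gives
$$\alpha\ge tk\varepsilon(1-k\rho)/2.$$
Since $tk\varepsilon\ge4\alpha$, we have $k\rho\ge1/2$. Hence $\rho\ge t\varepsilon/(10\alpha)\ge s\varepsilon/(20\alpha)$. ∎

### A.3 Proof of Theorem 1

By the Chernoff bound, $f$ errs on more than $2\varepsilon M$ public points with probability at most $e^{-\varepsilon M/3}\le\delta$. Also $M\ge1/\varepsilon$, so Lemma 1(i) applies outside this event.

(a) Skeletons with one block are staircases, so Fact 1 gives the equivalence. Lemma 2 bounds $K$. Mapping each hypothesis to a fixed representative of its component of $5\varepsilon$-links is a $(5\varepsilon,0,5K\varepsilon)$-smoothing. Lemma 1(i) gives accuracy and (3). Letting $\delta\to0$ gives $I=0$.

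For the converse, take a chain whose ratio $K'$ in Definition 2 exceeds $2\alpha/\varepsilon$, and let $k$ be its number of steps. Condition its distribution on disagreement of the endpoints. The endpoints are then at distance 1, and each step has size at most $1/K'$.

Give this distribution weight $\theta=\min\{1,K'\varepsilon\}>2\alpha$, and put the remaining weight on the common input. We obtain an $\varepsilon$-chain with endpoints at distance $\theta$. Any $(\varepsilon,\rho,\alpha)$-smoothing satisfies $\theta\le2\alpha+k\rho$. Lemma 1(ii) gives $I\ge(\theta-2\alpha)/k>0$.

(b) A shattered set of $tk$ inputs is a $(t,k)$-skeleton, so $s<\infty$ implies $d<\infty$. Lemma 5, applied with $5\varepsilon$ and $\alpha/2$, gives smoothings with $\rho=600s\varepsilon/\alpha$. Choose $\varepsilon_0\le\alpha/s$ small enough that this lemma applies and $\rho\le\alpha/2$. Lemma 1(i) gives the guarantee for Relink, and letting $\delta\to0$ gives the upper bound in (4). Lemmas 6 and 1(ii) give the lower bound.

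(c) The equivalence follows from $s\le d$ and the observation in (b). If $d=\infty$, let $D$ be uniform on $\lceil1/\varepsilon\rceil$ shattered inputs. Hypotheses differing at one of these inputs are linked. The averaging argument of Lemma 6 gives $\alpha\ge(1-\rho)/2$ for every smoothing, and Lemma 1(ii) completes the proof. ∎

## B Proof of Theorem 2

(a) Each device reports its examples. The server chooses $f\in\mathcal H$ that is inconsistent with the fewest received reports, and then runs Relink.

The target $h$ is inconsistent with at most $rN$ reports, so the same holds for $f$. Therefore, under any attack, $f$ is inconsistent with the original data of at most $2rN$ devices.

For $h'\in\mathcal H$, consider the event that $h'$ errs somewhere on a batch of $n$ inputs. By Sauer's lemma, these events have $\Pi(2N)\le(2nN+1)^d$. By Fact 3 and the condition on $N$, with probability at least $1-\delta$, every possible $f$ satisfies
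$$1-\big(1-\operatorname{dist}_D(f,h)\big)^n\le5r.$$
Hence $\operatorname{dist}_D(f,h)\le-\ln(1-5r)/n\le10r/n=\varepsilon$.

Apply Fact 3 again, now to the public points. With probability at least $1-\delta$, every member of $\mathcal H$ with error at most $\varepsilon$ errs on at most $2\varepsilon M$ of them. Neither event depends on the attack. On their intersection, Lemma 1(i) with the smoothings of Section A.3 gives (5) for all attacks.

(b) Put $\varepsilon'=r/(2n)$, and take $D$ from Lemma 6 for $\varepsilon'$. Let the protocol have influence $\rho$ and use $n_{\rm pub}\le s/(40\alpha)$ trusted labeled examples. Let $G_h$ be its expected output for target $h$ without an attack. Accuracy gives $\operatorname{dist}_D(G_h,h)\le\alpha$.

Let $h$ and $h'$ be within distance $\varepsilon'$. Couple the two experiments by using the same inputs and the same random coins. In both experiments, silence all devices holding an input where $h\ne h'$, provided there are at most $rN$ of them.

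The number of such devices is binomial with mean at most $Nn\varepsilon'=rN/2$. It exceeds $rN$ with probability at most $e^{-rN/6}$. Some trusted label differs with probability at most $n_{\rm pub}\varepsilon'$. Outside these two events, the attacked executions are identical. Comparing each with its execution without an attack gives
$$\|G_h-G_{h'}\|_\infty\le2\rho+n_{\rm pub}\varepsilon'+e^{-rN/6}.$$
Thus $G$ is a smoothing, and by Lemma 6 the right side is at least $s\varepsilon'/(20\alpha)$. Substituting $\varepsilon'$ and the bound on $n_{\rm pub}$ proves (6). ∎
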